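\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fM}{\widehat f_M}
\newcommand{\fK}{\widehat f}

\title{Ridgeless Regression with Random Fourier Features:\\ A Sharp Threshold for the Second Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of double descent predicts that ridgeless regression with $M$ random features and $n$ examples is unstable near $M=n$ and recovers soon afterwards. We prove that this prediction fails for random Fourier features in every fixed dimension $d$, and we determine the correct threshold. For a Mat\'ern kernel of smoothness $\nu$, including the Laplace kernel, and uniform inputs on a cube, it is $M_*\sim c\,n^{1+2\nu/d}$ with an explicit constant $c$. At every width from $n$ to $(1-\varepsilon)M_*$, the risk with noisy labels is at least $\exp(c'n^{1/d})$. From $(1+\varepsilon)M_*$ on, it is at most $n^{o(1)}$ when $d\ge2$ and at most polynomial when $d=1$. For the Gaussian kernel, no width restores stability. The threshold comes from a formula for the numerical rank of the feature matrix, which also gives the limiting training error of gradient descent. Tuning the bandwidth of the Mat\'ern kernel brings the sufficient width back to $(1+\varepsilon)n$.
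\end{abstract}

\section{Introduction}

Random Fourier features \cite{RR07} replace a kernel machine by a linear model with $M$ random sinusoids. Fitted without a penalty, this model was a leading example in the discovery of double descent \cite{BHMM19}. The usual explanation counts parameters. The model can interpolate once $M$ reaches the sample size $n$, the variance peaks there, and further features move the predictor toward the kernel interpolant. This account has been proved in high-dimensional limits \cite{MM22,LCM20} and for features that are Gaussian processes \cite{Jacot20}. Li, Liu and Zhang \cite{LLZ22} used the Gaussian theory to study ridgeless Fourier features, their training by stochastic gradient descent (SGD), and the tuning of their spectral density.

Two basic questions have remained open for actual Fourier features in fixed dimension. 1) How many features are needed before the ridgeless predictor is stable and approaches the kernel predictor? 2) How many examples can $M$ features fit when the optimizer runs for a reasonable time?

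We answer both questions with one quantity. If the frequencies have density $p$ and the inputs fill the unit cube, let
\begin{equation}\label{eq:N}
\cN(M)=\int_{\R^d}\min\{Mp(\omega),(2\pi)^{-d}\}\,d\omega .
\end{equation}
This counts frequencies only up to the Nyquist density $(2\pi)^{-d}$. The second descent takes place at the width $M_*$ for which $\cN(M_*)=n$. Our contributions are as follows.

\textbf{1) Capacity and stochastic gradients.} The feature matrix has numerical rank $\min\{n,\cN(M)\}+o(n)$. On pure noise, gradient descent stalls at training error $(1-\cN(M)/n)_+$ for a superpolynomial number of steps, and SGD does no better.

\textbf{2) A sharp threshold for the random features error.} For Mat\'ern kernels, the risk is exponentially large in $n^{1/d}$ on the whole range $n\le M\le(1-\varepsilon)M_*$, and it has collapsed by $(1+\varepsilon)M_*$. For the Laplace kernel $e^{-|x-x'|}$ on $[0,1]$, for example, $M_*\sim\pi^2n^2/8$. For the Gaussian kernel the risk never collapses.

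\textbf{3) Tunable kernels.} The threshold depends explicitly on the bandwidth. With a suitable bandwidth, $(1+\varepsilon)n$ Mat\'ern features suffice.

\section{Related Work}

\textbf{Statistical properties of random features.} With a ridge penalty, the number of features needed is governed by leverage scores \cite{RudiR17,Bach17,Avron17}. Avron et al.\ \cite{Avron17} showed that plain Fourier sampling spends too many features on low frequencies. Evaluated at a ridge equal to the $n$th kernel eigenvalue, such bounds suggest that about $n^{1+2\nu/d}$ Mat\'ern features suffice, up to logarithms. They do not treat the ridgeless predictor or show that its risk is large with fewer features.

\noindent\textbf{Double descent in ridgeless regression.} The peak lies at $M=n$ in the proportional limit \cite{MM22,LCM20}, for Gaussian features \cite{Jacot20}, and in the dimension-free formulas of \cite{DLM24}, which assume concentration of the eigenfunctions. The same holds for random submatrices of the discrete Fourier matrix \cite{BHX20,XSZ26}, where the frequencies cannot exceed the Nyquist density. Chen and Schaeffer \cite{CS21} prove good conditioning of Fourier features for $M\gtrsim n\log n$ when the dimension or the frequency scale is large enough relative to $n$. At infinite width, Laplace kernel interpolation is inconsistent in fixed dimension \cite{RZ19}, and \cite{Mallinar22} distinguishes moderate from catastrophic failures of this kind.

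\noindent\textbf{Sampling and ill-conditioning.} Counting degrees of freedom by time--frequency volume goes back to Landau \cite{Landau67}. Exponential ill-conditioning is known for contiguous Fourier submatrices \cite{Barnett22} and for random feature matrices \cite{MY26}. Ill-conditioning alone gives large coefficients, which need not give a large risk. Our passage to the risk follows the strategy of the impossibility theorems in \cite{PTK11,APS19}, where exponential accuracy forces a Runge phenomenon. See \cite{WW26} for the Runge phenomenon in overparameterized polynomial interpolation. Our upper bound uses the barrier method of \cite{BSS12,SV13}.

\section{Problem Setup}

Let $D=[0,1]^d$ and let $\|\cdot\|$ be the norm of $L^2(D)$. We observe $y_i=f^*(x_i)+\zeta_i$ at inputs $X=(x_1,\dots,x_n)$. The excess risk of an estimator $f$ is
\[
\cR(f)=\E_\zeta\|f-f^*\|^2 .
\]
It is a function of the inputs and the features. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$, with $d$ fixed and $M=M(n)$.

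\subsection{Kernel Ridgeless Regression}

A symmetric probability density $p$ defines the kernel $K(x,x')=\int\cos(\omega\cdot(x-x'))p(\omega)\,d\omega$. With $\mathbf K=K(X,X)$, the kernel interpolant is $\fK(x)=K(x,X)\mathbf K^{-1}y$.

\subsection{Ridgeless Regression with Random Features}

Draw frequencies $\omega_j\sim p$ and phases $b_j$ uniform on $[0,2\pi]$, independently of each other and of the data. Put
\[
\psi_j(x)=\sqrt2\cos(\omega_j\cdot x+b_j),\qquad f_a=\sum_{j=1}^Ma_j\psi_j,\qquad Z=[\psi_j(x_i)]\in\R^{n\times M}.
\]
The ridgeless predictor is $\fM=f_{Z^\dagger y}$, where $\dagger$ denotes the pseudoinverse.

\subsection{Random Features with Stochastic Gradients}

Write $\psi=(\psi_1,\dots,\psi_M)^\top$ and $\phi=\psi/\sqrt M$. Given batches $B_t$ and a step size $0<\gamma\le1$, SGD starts at $w_0=0$ and sets
\[
w_{t+1}=w_t-\frac{\gamma}{|B_t|}\sum_{i\in B_t}\big(\langle w_t,\phi(x_i)\rangle-y_i\big)\phi(x_i).
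\]
Its training error is $\mathcal L_t=\E_\zeta\,\frac1n\sum_i(\langle w_t,\phi(x_i)\rangle-y_i)^2$.

\section{Main Results}

Unless stated otherwise, we work under two assumptions. All proofs are in the appendix.

\begin{assumption}[Data]\label{a:data}
The inputs are independent and uniform on $D$, and $f^*$ is a fixed bounded function. The $\zeta_i$ are independent of each other and of the inputs, with mean zero and variance one.
\end{assumption}

\begin{assumption}[Mat\'ern features]\label{a:mat}
For a fixed $\nu>0$ and a frequency scale $1\le\sigma=O(n^{1/d})$,
\[
p(\omega)=c_p\,\sigma^{2\nu}(\sigma^2+|\omega|^2)^{-(d+2\nu)/2},\qquad c_p=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)} .
\]
\end{assumption}

The case $\nu=1/2$ is the Laplace kernel $e^{-\sigma|x-x'|}$. The function $\cN$ in \eqref{eq:N} increases continuously from $0$ to $\infty$, so $\cN(M_*)=n$ defines a unique real number $M_*\ge n$. We always have $M_*\asymp\sigma^{-2\nu}n^{1+2\nu/d}$. If $\sigma=o(n^{1/d})$, in particular for a fixed kernel, then
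\begin{equation}\label{eq:Mstar}
M_*\sim\frac1{c_p}\Big(\frac{2\pi}{\sigma}\Big)^{2\nu}\Big(\frac{2\nu\,n}{(d+2\nu)v_d}\Big)^{1+2\nu/d},
\qquad \frac{\cN(M)}n=\Big(\frac M{M_*}\Big)^{\frac d{d+2\nu}}+o(1)
\end{equation}
for $M=O(M_*)$. Here $v_d$ is the volume of the unit ball.

\subsection{Capacity and Stochastic Gradients}

\begin{theorem}[Numerical rank]\label{t:rank}
Let $M=O(M_*)$. For every $\delta>0$ there is $\kappa>0$ such that, w.h.p., $Z$ has at least $\min\{n,\cN(M)\}-\delta n$ singular values above $\sqrt n/\log n$, and at most $\min\{n,\cN(M)\}+\delta n$ singular values above $\exp(-\kappa n^{1/d})$.
\end{theorem}

For a fixed kernel, $M$ features thus supply on the order of $M^{d/(d+2\nu)}$ usable directions. This determines what gradient methods can fit.

\begin{corollary}[Training error]\label{c:sgd}
Let $M=O(M_*)$ and $\log t=o(n^{1/d})$. For any choice of batches,
\[
\mathcal L_t\ge\big(1-\cN(M)/n\big)_+-o_P(1).
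\]
If $f^*=0$, full gradient descent with $\gamma=1/2$ and $t\ge M\log^3n$ attains this value up to $o_P(1)$.
\end{corollary}

\subsection{Random Features Error}

\begin{theorem}[Below the threshold]\label{t:below}
Let $\sigma=o(n^{1/d})$ and $\varepsilon\in(0,1)$. There is $c=c(d,\nu,\varepsilon)>0$ such that, if $n\le M\le(1-\varepsilon)M_*$, then w.h.p.
\[
\cR(\fM)\ge\exp(c\,n^{1/d}).
\]
If $\sigma$ is fixed and $\sqrt n\log^dn\le M\le n$, then w.h.p.\ $\cR(\fM)\ge\exp(c'(M^2/n)^{1/d})$ for a constant $c'>0$.
\end{theorem}

\begin{theorem}[Above the threshold]\label{t:above}
Let $\varepsilon,\eta>0$ and $M\ge(1+\varepsilon)M_*$. If $d\ge2$, then w.h.p.
\[
\cR(\fM)\le n^\eta\qquad\text{and}\qquad \E_\zeta\|\fM-\fK\|^2\le n^\eta\,\frac{M_*}M .
\]
If $d=1$, both bounds hold with $n^7$ in place of $n^\eta$.
\end{theorem}

For a fixed Mat\'ern kernel, these theorems give the following picture.

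1) The risk is superpolynomial long before the model interpolates, from about $\sqrt n$ features on.

2) Crossing $M=n$ does not restore stability. The risk stays exponentially large while $M/n$ grows to order $n^{2\nu/d}$.

3) The collapse occurs within a factor $1+o(1)$ of $M_*$. The familiar $1/M$ bound on the distance to the kernel predictor holds from there on.

The collapse relies on the polynomial tail of the spectral density.

\begin{theorem}[Gaussian kernel]\label{t:gauss}
Replace Assumption \ref{a:mat} by $p=N(0,\sigma^2I)$ with fixed $\sigma>0$. There is $c>0$ such that for every sequence $M\ge\sqrt n\log^dn$, however large, w.h.p.
\[
\cR(\fM)\ge\exp\big(c\min\{M^2/n,\,n\}^{1/d}\big).
\]
\end{theorem}

\begin{remark}[Gaussian features]
Theorem 2 of \cite{LLZ22} bounds the risk gap between $\fM$ and $\fK$ by $O(1/M)$ for $M\ge2n$. Its proof imports the Gaussian-feature analysis of \cite{Jacot20}. Theorem \ref{t:above} implies that $\cR(\fK)$ is at most polynomial, so by Theorem \ref{t:below} no bound polynomial in $n$ holds for Fourier features at $M=2n$ with noisy labels. Gaussian and Fourier features with the same kernel can therefore need widths that differ by a power of $n$.
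\end{remark}

\begin{remark}[Ideas of the proofs]
For Theorem \ref{t:rank}, we round frequencies to distinct lattice points, find inputs with a large determinant, and transfer this bound to the random configuration. For Theorem \ref{t:below}, we show that almost all functions in the model that vanish on the sample are exponentially small, even at a corner of $D$. The estimator must then reproduce polynomials that are tiny on the sample and large at that corner. For Theorem \ref{t:above}, the first $M_*$ features control all but a small fraction of the directions. An uncertainty principle shows that the remaining $\varepsilon M_*$ features control the rest.
\end{remark}

\section{Random Features with Tunable Kernels}

Li et al.\ \cite{LLZ22} propose to adapt the spectral density, guided by the trace of the kernel matrix. For all kernels considered here $\tr\mathbf K=n$, yet the required widths differ greatly (Table \ref{tab}). Formula \eqref{eq:N} gives a direct criterion: spread the frequencies until $np(\omega)$ nowhere exceeds the Nyquist density.

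\begin{corollary}[Tuned bandwidth]\label{c:tune}
If $\sigma=2\pi(c_pn)^{1/d}$, then $M_*=n$. Hence the bounds of Theorem \ref{t:above} hold for all $M\ge(1+\varepsilon)n$.
\end{corollary}

Indeed, this choice gives $np\le(2\pi)^{-d}$ everywhere, so $\cN(n)=n$. No linear model can interpolate all label vectors with fewer than $n$ features. The corollary concerns stability only, since a larger $\sigma$ also changes the kernel and its bias.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Kernel & Width beyond which the risk is at most polynomial\\
\midrule
Laplace, $d=1$, fixed $\sigma$ & $\pi^2n^2/(8\sigma)$\\
Laplace, $d=2$, fixed $\sigma$ & $4\sqrt\pi\,(n/3)^{3/2}/\sigma$\\
Gaussian, fixed $\sigma$ & none\\
Mat\'ern, tuned as in Corollary \ref{c:tune} & $n$\\
\bottomrule
\end{tabular}
\caption{Widths for stable interpolation, up to a factor $1+o(1)$.}\label{tab}
\end{table}

\section{Conclusion}

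For ridgeless Mat\'ern Fourier features in fixed dimension, the count \eqref{eq:N} determines the numerical rank, the training error reachable by gradient descent, and the width at which the risk collapses. The results are asymptotic in $n$ and do not conflict with high-dimensional theories. We have not determined the exact size of the risk on either side of $M_*$, nor shown that $\sqrt n$ is the first width at which instability appears.

\appendix
\section{Proofs}

Write $k=n^{1/d}$, $\alpha=d+2\nu$ and $D_t=[t,1-t]^d$. The norm $\|\cdot\|_\infty$ is taken over $D$, and $\widehat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$. Positive constants $c,C$ do not depend on $n$, which is always large. Letters introduced in a proof are local to it.

\subsection{Preliminaries}

For $M=\tau n(k/\sigma)^{2\nu}$, the substitution $\omega=k\xi$ gives
\[
\cN(M)/n=\int\min\{\tau c_p(\sigma^2/k^2+|\xi|^2)^{-\alpha/2},(2\pi)^{-d}\}\,d\xi .
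\]
Hence $M_*\asymp n(k/\sigma)^{2\nu}$. If $\sigma/k\to0$, the integral tends to $(2\pi)^{-d}v_d\frac{\alpha}{2\nu}((2\pi)^d\tau c_p)^{d/\alpha}$, uniformly for bounded $\tau$. This proves \eqref{eq:Mstar}. We also have
\begin{equation}\label{eq:tail}
\mathbb P(|\omega|>r)\le C(\sigma/r)^{2\nu},\qquad M_*p(\omega)\ge c(1+|\omega|/k)^{-\alpha}.
\end{equation}
In particular, for $M=O(M_*)$ the expected number of frequencies beyond $Rk$ is at most $CnR^{-2\nu}$.

We use \emph{thinning} in the following form. Suppose $Mp\ge Np_0$ for a probability density $p_0$, with $N\to\infty$. Writing $p$ as a mixture shows that w.h.p.\ the features include $N/2$ independent ones with frequency density $p_0$.

\begin{lemma}\label{l:poly}
(a) Let $P$ be a complex polynomial of degree at most $J$ in each of $m$ variables. If $U$ has a density on a box $B$ that is at most $A$ times the uniform density, then
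$\E\log|P(U)|\ge\log\max_B|P|-3AmJ$.

(b) Let $U_1,\dots,U_N$ be independent and uniform on a cube $B\subset\R^d$, with independent uniform phases $b_j$. Let $N\to\infty$ and $1\le J\le c_1N^{1/d}$, where $c_1=c_1(d)$ is small. W.h.p., every complex polynomial of degree at most $J$ satisfies
\[
\max_B|P|\le C^J\max_j|\re(e^{ib_j}P(U_j))|\le C^J\max_j|P(U_j)|.
\]
\end{lemma}

\begin{proof}
(a) For $x^\circ\in[0,1]$ and $z\in\mathbb C$ we have $\int_0^1\log|x-z|\,dx\ge\log|x^\circ-z|-3$. Indeed, if $|x^\circ-z|\ge2$ then $|x-z|\ge|x^\circ-z|/2$, and in any case the integral is at least $-1-\log2$. Factoring $P$ and treating one variable at a time proves the uniform case. The general case follows because $\log\max_B|P|-\log|P|\ge0$.

(b) By (a) and Markov's inequality, the set of $(U,b)$ with $|\re(e^{ib}P(U))|\ge\frac12e^{-6dJ}\max_B|P|$ has probability at least $1/3$. Each such set is a union of two superlevel sets of functions from a real vector space of dimension at most $2(J+1)^d$. The class therefore has VC dimension $V=O(J^d)$. By the $\varepsilon$-net theorem \cite{HW87}, $N\ge CV$ independent points meet all its members of probability at least $1/3$, except with probability $Ce^{-cN}$.
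\end{proof}

The functions $h_l(x)=\sqrt2\cos(2\pi l\cdot x+7\pi/4)$, $l\in\mathbb Z^d$, form an orthonormal basis of $L^2(D)$.

\begin{lemma}\label{l:window}
Let $W=O(k)$ and $\gamma>0$. There is $c=c(\gamma,d)>0$ such that, for every fixed $t\in(0,1/4]$ and large $n$, some function $0\le\chi\le1$ has the following properties. It satisfies $\chi\ge1-e^{-ctk}$ on $D_t$. Whenever $|\omega_j|\le W$, the product $\chi\psi_j$ is within $e^{-ctk}$, uniformly on $D$, of $\operatorname{span}\{h_l:|2\pi l|\le W+\gamma k\}$.
\end{lemma}

\begin{proof}
Let $\chi$ be the convolution of $1_{D_{t/2}}$ with the density of $N(0,(t/k)I)$. Gaussian tails give the first property. They also show that $\chi\psi_j$ differs on $D$ from its $\mathbb Z^d$-periodization by at most $Ce^{-ctk}$. Since $|\widehat\chi(\xi)|\le e^{-t|\xi|^2/2k}$, the Fourier coefficients of the periodization with $|2\pi l|>W+\gamma k$ have total size at most $n^{O(1)}e^{-\gamma^2tk/4}$. Drop them and decrease $c$.
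\end{proof}

\subsection{Proof of Theorem \ref{t:rank} and Corollary \ref{c:sgd}}

For a fixed cube $A\subset D$ put
\[
\cN_A(W)=\int_{|\omega|\ge W}\min\{Mp(\omega),|A|(2\pi)^{-d}\}\,d\omega,\qquad \cN_A=\cN_A(0).
\]
Theorem \ref{t:rank} is the case $A=D$, $W=0$ of the next two lemmas. In both, $M=O(M_*)$.

\begin{lemma}\label{l:upper}
For every $\delta>0$ there is $\kappa>0$ such that, w.h.p., the feature matrix on any $m\le n$ points of $A$ has at most $\cN_A+\delta n$ singular values above $e^{-\kappa k}$.
\end{lemma}

\begin{proof}
The set where $Mp>|A|(2\pi)^{-d}$ is a ball, possibly empty, of radius $W_0=O(k)$. Thus
\[
\cN_A=|A|v_d(W_0/2\pi)^d+M\,\mathbb P(|\omega|>W_0).
\]
W.h.p.\ the number of features outside this ball is the second term plus $o(n)$. Rescale so that $A$ becomes $D_t$, and apply Lemma \ref{l:window} with $t$ and $\gamma$ small. On $A$, all features inside the ball are within $3e^{-ctk}$ of one space, whose dimension is at most the first term plus $\delta n/2$. The resulting error matrix has norm at most $n^{O(1)}e^{-ctk}$.
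\end{proof}

\begin{lemma}\label{l:lower}
Let $W=O(k)$, and take $m\le n$ independent uniform points in $A$. Evaluate on them either
\begin{itemize}
\item[(i)] the features with $|\omega_j|\ge W$, and put $N=\cN_A(W)$; or
\item[(ii)] for $A=D$, the functions $h_l$ with $|2\pi l|\le W$, and let $N$ be their number.
\end{itemize}
For every $\delta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\delta$, the matrix has at least $\min\{m,N\}-\delta n$ singular values above $c\sqrt n$. Since $\delta$ is arbitrary, the same count holds w.h.p.\ at the level $\sqrt n/\log n$.
\end{lemma}

\begin{proof}
Translations are absorbed by the phases, and a dilation changes $\sigma$ by a constant factor. We may therefore take $A=D$. We choose large constants $R$, $\ell$, $J$ in this order, the last two being integers.

\emph{Step 1: rounding the frequencies.} This step is needed only in case (i). Choose $R$ so that $|\omega|>Rk$ contributes at most $\delta n/10$ to $N$. Tile $\R^d$ by half-open cubes of side $2\pi\ell$. Each contains $\ell^d$ points of $2\pi\mathbb Z^d$. Keep the tiles contained in $\{W\le|\omega|\le Rk\}$. The tiles that meet the boundary of this shell have total volume $o(n)$.

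Let $M_Q$ be the number of frequencies in tile $Q$ and put $\mu_Q=\min\{\E M_Q,\ell^d\}$. Then $\sum_Q\mu_Q\ge N-\delta n/8$. Since $M_Q$ dominates a binomial variable of mean $\mu_Q$, we have $\E(\mu_Q-M_Q)_+\le\ell^{d/2}$. The expected total deficit is at most $CR^dn\ell^{-d/2}$. For large $\ell$, with probability $1-\delta/4$, we can thus assign distinct lattice points $2\pi l_j$ to at least $N-\delta n/4$ features, each in the same tile as $\omega_j$. Condition on the tile of every frequency.

In either case, we can now keep $N_1$ columns with distinct lattice labels $l_j$, where $\min\{m,N\}-\delta n/4\le N_1\le m$.

\emph{Step 2: a model configuration.} Draw $(x_1^\circ,\dots,x_{N_1}^\circ)$ from the probability density $\det[h_{l_j}(x_i^\circ)]^2/N_1!$ on $D^{N_1}$. With probability at least $3/4$, the squared determinant is at least $N_1!/4$. The points form a projection determinantal process. Its counts have variance at most their mean \cite{HKPV06}, and its intensity is
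\[
\sum_jh_{l_j}(x)^2=N_1+\sum_j\sin(4\pi l_j\cdot x),
\]
which is within $\sqrt n$ of $N_1$ in $L^2(D)$. Divide $D$ into $\lfloor k/\ell\rfloor^d$ equal cubic cells $S$. The cell counts $N_S^\circ$ satisfy $\E\sum_S|N_S^\circ-N_1|S||\le n\ell^{-d/2}+\sqrt n$. Fix a configuration for which the squared determinant is at least $N_1!/4$ and this sum is at most twice the stated bound.

The cell counts $m_S$ of the actual sample satisfy $\E\sum_S|m_S-m|S||\le n\ell^{-d/2}$. For large $\ell$, with probability $1-\delta/4$, we can therefore match $r\ge N_1-\delta n/4$ model points with distinct sample points in the same cells. Condition on the cell of every sample point. Expand the determinant along the matched rows, and bound the complementary minors by Hadamard's inequality. Since $N_1!\ge n^{N_1}e^{-n}$, some $r\times r$ minor on the matched rows has absolute value at least
\begin{equation}\label{eq:minor}
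\frac{\sqrt{N_1!}/2}{2^{N_1}(2n)^{(N_1-r)/2}}\ge n^{r/2}e^{-Cn}.
\end{equation}

\emph{Step 3: transfer to the random configuration.} Let $Z'$ be the corresponding $r\times r$ submatrix of the actual matrix. Each phase $\omega_j\cdot x_i+b_j$ is within a constant $C(R,\ell)$ of its model value $2\pi l_j\cdot x_i^\circ+7\pi/4$. In each entry, replace the cosine by its Taylor polynomial of degree $J$ at the model value. The new matrix $\widetilde Z$ has entries bounded by $2$ and within $(C/J)^J$ of those of $Z'$. Here and below $C$ does not depend on $J$.

Each scalar variable occurs in only one row or column. So $\det\widetilde Z$ has degree at most $J$ in each variable, and at the model configuration it equals the minor in \eqref{eq:minor}. Under our conditioning the blocks $x_i$ and, in case (i), $(\omega_j,b_j)$ are independent. Their densities are at most $C$ times uniform on their boxes, because $\nabla\log p$ is bounded. Apply Lemma \ref{l:poly}(a) one block at a time to get
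\[
\E\log|\det\widetilde Z|\ge\tfrac r2\log n-CJn .
\]
The singular values $s_i$ of $\widetilde Z$ satisfy $\sum_i\log_+(s_i/\sqrt n)\le\sum_is_i^2/(2n)\le2n$. It follows that $\E\sum_i\log_+(\sqrt n/s_i)\le CJn$. With probability $1-\delta/4$, all but $\delta n/4$ of them exceed $\sqrt n\,e^{-CJ/\delta^2}$. By its Frobenius norm, $Z'-\widetilde Z$ has at most $\delta n/4$ singular values above $2(C/J)^J\sqrt{n/\delta}$. For large $J$ this level is less than half the previous one. Weyl's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:sgd}]
Since $|\phi(x)|^2\le2$ and $\gamma\le1$, the linear part of each update has norm at most one. Hence $|w_t|\le\sqrt2\,t|y|$. Let $\Pi$ be the spectral projection of $ZZ^\top$ onto $[0,e^{-2\kappa k}]$. The residual has norm at least $|\Pi y|-\sqrt2\,te^{-\kappa k}|y|$. Moreover $\E_\zeta|y|^2=O(n)$, and $\E_\zeta|\Pi y|^2\ge\operatorname{rank}\Pi\ge(n-\cN(M))_+-\delta n$ by Theorem \ref{t:rank}. This gives the lower bound.

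For full gradient descent with $f^*=0$, we have $\mathcal L_t=\frac1n\tr(I-ZZ^\top/(2nM))^{2t}$. Each eigenvalue contributes at most $1/n$. Singular values above $\sqrt n/\log n$ contribute $o(1)$ in total.
\end{proof}

\subsection{Proof of Theorems \ref{t:below} and \ref{t:gauss}}

The main step concerns functions that vanish on the sample. It is essential that the rate $\kappa_0$ below does not depend on $\delta$.

\begin{proposition}\label{p:null}
Suppose $\cN(M)\le(1-4\varepsilon)n$ for a fixed $\varepsilon>0$. There is $\kappa_0>0$ such that, for every $\delta>0$, w.h.p.\ $\ker Z$ has a subspace of codimension at most $\delta n$ on which
\[
\sup_{[0,1/4]^d}|f_a|\le e^{-\kappa_0k}|a| .
\]
\end{proposition}

\begin{proof}
We consider unit vectors $a\in\ker Z$, so $|f_a|\le\sqrt{2M}=n^{O(1)}$ on $\R^d$. To \emph{discard} means to impose $O(\delta n)$ linear conditions on $a$. The number of discards and all exponential rates will be independent of $\delta$. Fix $t>0$ with $|D_{2t}|\ge1-\varepsilon/2$. For $j=1,2,3$ put $m_j=\lfloor(1-j\varepsilon)n\rfloor$, and define $W_3<W_2<W_1$ by $v_d(W_j/2\pi)^d=(1-j\varepsilon)n$.

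\emph{Step 1: smallness in the interior.} Let $A=[0,1-t]^d$ and $\gamma=\varepsilon t^d/20$. Take $\kappa$ from Lemma \ref{l:upper} for $A$ with tolerance $\gamma$, and put $L=2\kappa k$ and $\lambda=e^{-L}$. For a set $Y$ of at most $n$ points, with feature matrix $Z_Y$, define
\[
F(Y)=\log\det(I+Z_Y^\top Z_Y/\lambda),\qquad
g_Y(x)=\log\big(1+\psi(x)^\top(Z_Y^\top Z_Y+\lambda I)^{-1}\psi(x)\big).
\]
Then $g_Y(x)$ is the increase of $F$ when $x$ is added to $Y$, and it decreases as $Y$ grows. Also $0\le g_Y\le2L$ and $0\le F\le2nL$.

Let $Y_m$ consist of $m$ uniform points of $A$. Since $m_3\ge\cN_A$, Lemmas \ref{l:upper} and \ref{l:lower} give
\[
\E F(Y_{m_2})\le(\cN_A+\gamma n+o(n))L,\qquad \E F(Y_{m_3})\ge(\cN_A-\gamma n-o(n))L .
\]
The increments of $\E F(Y_m)$ decrease in $m$, so $\int_A\E g_{Y_{m_2}}\le4\gamma L/\varepsilon$.

We make this bound pointwise by averaging over translations, in the spirit of \cite{BE00}. Let $X_i$ denote the first $i$ inputs. For each $z\in[0,t]^d$, w.h.p.\ $X_{m_1}$ has at least $m_2$ points in $A+z$. The law of the features is translation invariant, so $\E g_{X_{m_1}}(x)\le\E g_{Y_{m_2}}(x-z)+o(L)$, uniformly in $x$ and $z$. If $x\in D_t$ then $x-z\in A$. Averaging over $z$ yields
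\begin{equation}\label{eq:mean}
\E g_{X_{m_1}}(x)\le\frac{4\gamma L}{\varepsilon t^d}+o(L)\le\frac L4\qquad(x\in D_t).
\end{equation}

Fix a cube $Q\subset D_t$, and let $I(Y)$ be the average of $g_Y$ over $Q$. We claim that w.h.p.\ $I(X)\le L/2$. Add to $X_{m_1}$, one at a time, those of the remaining inputs that lie in $Q$. Let $\Delta$ be the total increase of $F$. By monotonicity and \eqref{eq:mean}, $\E\Delta\le(n-m_1)|Q|L/4$. Each of the $n-m_1$ increments has conditional mean at least $|Q|I(X)$. The martingale variance bound therefore gives
\[
\Delta\ge(n-m_1)|Q|I(X)-O_P(\sqrt nL).
\]
Deleting one row or column lowers $F$ by at most $2L$. By submodularity, these decreases sum to at most $F$ over the rows, and likewise over the columns. The Efron--Stein inequality thus bounds the variance of each of the two values of $F$ defining $\Delta$ by $8nL^2$. Hence $\Delta=\E\Delta+O_P(\sqrt nL)$, and the claim follows.

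Choose $R=R(\delta)$ by \eqref{eq:tail}, and discard so that $a_j=0$ whenever $|\omega_j|>Rk$. Let $J=\lfloor L/(24d)\rfloor$. Divide $D_t$ into a fixed number of cubes $Q$, so small that on each of them $f_a$ is within $\sqrt\lambda$ of its Taylor polynomial $P$ of degree $J$. This is possible because the error is at most $\sqrt{2M}(eRk\operatorname{diam}Q/J)^J$. Since $Za=0$, Cauchy--Schwarz gives $f_a(x)^2\le\lambda(e^{g_X(x)}-1)$, and so $P^2\le2\lambda e^{g_X}$ on $Q$. By Lemma \ref{l:poly}(a) and the claim,
\[
\log\max_Q|P|\le1-L/2+L/4+3dJ\le1-L/8 .
\]
Thus $|f_a|\le e^{-L/9}$ on $D_t$. This rate does not depend on $R$.

\emph{Step 2: the high-frequency coefficients are small.} Since $p$ is radially decreasing, $v_dW_3^d\min\{Mp(\omega),(2\pi)^{-d}\}\le\cN(M)$ for $|\omega|\ge W_3$. For these $\omega$ we get $Mp(\omega)\le(1-\varepsilon)(2\pi)^{-d}\le|D_{2t}|(2\pi)^{-d}$. The expected number of such features is therefore exactly $\cN_{D_{2t}}(W_3)\le n$. Apply Lemma \ref{l:lower}(i) with $n$ auxiliary points in $D_{2t}$. It shows that vectors $a'$ supported on these features satisfy
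\begin{equation}\label{eq:riesz}
|a'|\le\sqrt n\,\sup_{D_{2t}}|f_{a'}|
\end{equation}
on a subspace of codimension at most $2\delta n$.

Let $\vartheta$ be the indicator of the ball of radius $(W_2+W_3)/2$, convolved with the density of $N(0,kI)$. Then $\vartheta\ge1-e^{-ck}$ for $|\omega|\le W_3$, and $\vartheta\le e^{-ck}$ for $|\omega|\ge W_2$. Its inverse Fourier transform satisfies $|\check\vartheta(x)|\le Cne^{-k|x|^2/2}$. By Step 1,
\[
f_a-f_a*\check\vartheta=\sum_j(1-\vartheta(\omega_j))a_j\psi_j
\]
is at most $e^{-ck}$ in absolute value on $D_{2t}$. So is the part of this sum with $|\omega_j|<W_3$. Discard so that \eqref{eq:riesz} applies to the remaining part. We obtain $\kappa_1>0$ such that
\[
f_{\rm low}=\sum_{|\omega_j|\le W_2}a_j\psi_j\quad\text{satisfies}\quad|f_a-f_{\rm low}|\le e^{-\kappa_1k}\ \text{ on }\R^d .
\]
In particular, $|f_{\rm low}|\le e^{-\kappa_1k}$ on $X$.

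\emph{Step 3: smallness up to the boundary.} Let $c_2$ be the constant of Lemma \ref{l:window} for $W=W_2$ and the gap $W_1-W_2$. Put $\tau_0=\min\{1/4,\kappa_1/c_2\}$ and fix $\tau\le\tau_0$. That lemma, with margin $\tau$, gives a combination of the $h_l$ with $|2\pi l|\le W_1$ that is linear in $a$ and within $n^{O(1)}e^{-c_2\tau k}$ of $\chi f_{\rm low}$ on $D$. This combination is at most $n^{O(1)}e^{-c_2\tau k}$ on $X$, and it has fewer than $n$ terms. By Lemma \ref{l:lower}(ii), after a discard its coefficients obey a bound of the same form. Hence
\begin{equation}\label{eq:linear}
|f_{\rm low}|\le e^{-c_2\tau k/2}\quad\text{on }D_\tau .
\end{equation}
Do this for $\tau=\tau_02^{-j}$, $1\le j\le j_0$, where $j_0$ is a constant chosen below. Put $r=\tau_02^{-j_0}$.

For $x\in[0,1/4]^d$ let $H(s)=f_{\rm low}(x+s(1,\dots,1))/\sqrt{2M}$. This entire function has exponential type at most $\sqrt dW_2\le Ck$ and is bounded by one on $\R$. The Poisson inequality for such functions \cite[Ch.~6]{Boas} states that
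\[
\log|H(z)|\le Ck|\im z|+\frac{|\im z|}\pi\int_\R\frac{\log|H(s)|}{|s-z|^2}\,ds .
\]
Let $|z|=r$. For $s\in[\tau,2\tau]$ we have $x+s(1,\dots,1)\in D_\tau$ and $|s-z|\le3\tau$. By \eqref{eq:linear}, each of the $j_0$ intervals contributes at most $-c_2k|\im z|/(18\pi)$. Choose $j_0$ so that $\log|H(z)|\le-k|\im z|$ on this circle. Subharmonicity gives $\log|H(0)|\le-2rk/\pi$. Together with Step 2, this proves the proposition.
\end{proof}

Next we construct polynomials that the sample does not see, and approximate them by features.

\begin{lemma}\label{l:runge}
Let $m\le k$ be an integer with $m^2/k\gtrsim\log^2n$. W.h.p.\ there is a space $\mathcal P$ of polynomials of degree at most $(d+1)m$, with $\dim\mathcal P\ge c(m^2/k)^d$, such that every $q\in\mathcal P$ satisfies
\[
|q|\le e^{-cm^2/k}\|q\|_\infty\quad\text{on }X\text{ and on }D\setminus[0,1/4]^d .
\]
The constant $c$ depends only on $d$.
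\end{lemma}

\begin{proof}
Let $\varrho=(c_0m/k)^2$ with $c_0$ small, and let $s(x)$ be the mean of the coordinates of $x$. The tensor grid of $m^d$ Chebyshev nodes in $D$ has at least $(cc_0m^2/k)^d$ nodes in $[0,\varrho/2]^d$. Take the span of their Lagrange polynomials. W.h.p.\ at most $2n(d\varrho)^d=2(dc_0^2m^2/k)^d$ inputs have $s(x_i)<\varrho$. For small $c_0$, the elements $q_0$ of the span that vanish at these inputs form a subspace of at least half the dimension.

Let $\mathcal P$ consist of the products $q=T_m(1+\varrho-s(x))\,q_0(x)$, where $T_m$ is the Chebyshev polynomial. Normalize the largest absolute nodal value of $q_0$ to one. At that node, $|q|\ge\frac12e^{m\sqrt{\varrho/2}}$. Where $s\ge\varrho$, the Lebesgue constant of the grid gives $|q|\le(C\log m)^d$. Finally, $\{x\in D:s(x)<\varrho\}\subset[0,1/4]^d$.
\end{proof}

\begin{lemma}\label{l:approx}
There are $c_3,C_3>0$, depending only on $d$, with the following property. Let $m'\to\infty$ and $0<r\le c_3m'$. Suppose the features include $C_3m'^d$ independent ones with frequencies uniform on $[0,r]^d$. Then w.h.p.\ there is a linear map $q\mapsto a(q)$ on polynomials of degree at most $m'$ with
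\[
\|q-f_{a(q)}\|_\infty\le e^{-m'}\|q\|_\infty,\qquad|a(q)|\le(Cm'/r)^{m'}\|q\|_\infty .
\]
\end{lemma}

\begin{proof}
The coefficients of a polynomial of degree $J$ have total size at most $C^J$ times its maximum on $[0,1]^d$. Take $J=2m'$ and a multi-index $\mu$ with $|\mu|\le m'$. By Lemma \ref{l:poly}(b), every complex polynomial $P$ of degree at most $J$ satisfies
\[
|\partial^\mu P(0)|\le(Cm'/r)^{m'}\max_j|\re(e^{ib_j}P(\omega_j))|,
\]
where $j$ runs over the given features. The Hahn--Banach theorem provides a real vector $a^\mu$ of $\ell^1$ norm at most $(Cm'/r)^{m'}$ such that, for all these $P$,
\[
\sqrt2\sum_ja_j^\mu\re(e^{ib_j}P(\omega_j))=\re\big(i^{-|\mu|}\partial^\mu P(0)\big).
\]
For $x\in D$, take $P$ to be the Taylor polynomial of $\omega\mapsto e^{i\omega\cdot x}$. The right side becomes $x^\mu$, so
\[
|f_{a^\mu}(x)-x^\mu|\le(Cm'/r)^{m'}(edr/J)^J\le(Cr/m')^{m'}.
\]
Extend linearly and take $c_3$ small.
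\end{proof}

\begin{proof}[Proof of Theorem \ref{t:below}]
Let $m=\lfloor\theta\min\{M,n\}^{1/d}\rfloor$ for a small constant $\theta$, and $m'=(d+1)m$. Take $\mathcal P$ from Lemma \ref{l:runge} and $a(q)$ from Lemma \ref{l:approx}, whose hypothesis is checked below. Let $a^0(q)$ be the orthogonal projection of $a(q)$ onto $\ker Z$. It suffices to find
\begin{equation}\label{eq:goal}
q\in\mathcal P\quad\text{with}\quad\|q\|_\infty=1\quad\text{and}\quad\sup_{[0,1/4]^d}|f_{a^0(q)}|\le1/8 .
\end{equation}
Indeed, the entries of $v=Za(q)$ are then at most $2e^{-cm^2/k}$ in size, and $Z^\dagger v=a(q)-a^0(q)$. The subset of $D$ where $|q|\ge1/2$ lies in $[0,1/4]^d$. It has volume at least $cm^{-2d}$, by Markov's inequality for polynomial derivatives. On this set $|f_{Z^\dagger v}|\ge1/4$. The variance term of the risk therefore gives
\[
\cR(\fM)\ge\sum_{i=1}^n\|f_{Z^\dagger e_i}\|^2\ge\frac{\|f_{Z^\dagger v}\|^2}{|v|^2}\ge n^{-O(1)}e^{2cm^2/k},
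\]
which implies both assertions.

Suppose first that $M\le n$ and $\sigma$ is fixed. By thinning, Lemma \ref{l:approx} applies with $r=1$ for small $\theta$. An $M\times M$ minor of $Z$ is a nonzero analytic function of the inputs, frequencies and phases. So $\ker Z=\{0\}$ almost surely, and \eqref{eq:goal} holds.

Now let $n\le M\le(1-\varepsilon)M_*$. Put $r_0=\sigma(M/n)^{1/(2\nu)}$ and $r=\min\{r_0,c_3m'\}$. Since $\sigma=o(k)$, we have $\sigma\le r\le r_0$, and hence $Mp\ge cnr^{-d}$ on $[0,r]^d$. By thinning, Lemma \ref{l:approx} applies for all small $\theta$. It gives
\begin{equation}\label{eq:cost}
|a^0(q)|\le|a(q)|\le(C\max\{1,k/r_0\})^{(d+1)\theta k}\|q\|_\infty .
\end{equation}
We distinguish two cases using a small constant $\eta$, which is fixed in the first.

\emph{Case $r_0\le\eta k$.} Fix an admissible $\theta\le c_1/(4(d+1))$, so that $\dim\mathcal P\ge c\theta^{2d}n$. By \eqref{eq:tail}, for a large constant $R$ there are w.h.p.\ fewer than $\dim\mathcal P$ frequencies beyond $Rr_0$. Choose $q$ of norm one such that $a^0=a^0(q)$ vanishes on them. The Taylor polynomial of $f_{a^0}$ of degree $J=\lfloor c_1k\rfloor$ has error at most $\sqrt{2M}|a^0|(CRr_0/k)^J$ on $D$. It is at most this large on $X$, because $Za^0=0$. Lemma \ref{l:poly}(b) and \eqref{eq:cost} give
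\[
\|f_{a^0}\|_\infty\le\sqrt M\,(CRr_0/k)^{c_1k/2}(Ck/r_0)^{c_1k/4}\le\sqrt M\,(CR^2\eta)^{c_1k/4}.
\]
Neither $C$ nor $R$ depends on $\eta$. Fix $\eta$ small enough that this tends to zero.

\emph{Case $r_0>\eta k$.} By \eqref{eq:Mstar}, Proposition \ref{p:null} applies with some smaller $\varepsilon$. Choose $\theta$ so small that \eqref{eq:cost} is at most $e^{\kappa_0k/2}\|q\|_\infty$. Then choose a constant $\delta$ with $\delta n<\dim\mathcal P$. Some $q$ of norm one has $a^0(q)$ in the subspace of Proposition \ref{p:null}, and it satisfies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
The proof for $M\le n$ is unchanged. For $M>n$, split the features into blocks of size $n$. Lemma \ref{l:approx} with $r=1$ succeeds on each block with probability $1-o(1)$. By Markov's inequality, w.h.p.\ it succeeds on at least half of the blocks. Averaging their coefficient vectors gives a map with the same accuracy and
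\[
\sqrt M|a(q)|\le2\sqrt n\,(Ck)^{(d+1)\theta k}\|q\|_\infty .
\]
Again by Markov's inequality, w.h.p.\ the fraction of frequencies beyond $k^{3/4}$ is at most $e^{-ck^{3/2}}$. Drop these features and Taylor expand the others. Every $f_a$ is then within $\sqrt M|a|k^{-ck}$ on $D$ of a polynomial of degree $\lfloor c_1k\rfloor$. For $a\in\ker Z$, Lemma \ref{l:poly}(b) gives $\|f_a\|_\infty\le\sqrt M|a|k^{-ck/2}$. So \eqref{eq:goal} holds for small $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:above}}

Fix a small $\eta>0$. Choose an integer $u>\alpha$ so large that $\iota=5/(2u-d)$ satisfies $\alpha\iota\le\min\{1/40,\eta/2\}$. Let $\varphi$ be real, even and supported in $[-\frac12,\frac12]^d$, with $\widehat\varphi(\xi)\asymp(1+|\xi|)^{-u}$. For example, multiply the inverse transform of $(1+|\xi|^2)^{-u/2}$ by a smooth bump with nonnegative transform. Define $h$ by $nh^d=2^{-d}/12$. For $\beta\in\R^n$ put
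\[
g_\beta(x)=h^{-d/2}\sum_i\beta_i\varphi\Big(\frac{x-x_i}h\Big),\qquad
\widehat g_\beta(\omega)=h^{d/2}\widehat\varphi(h\omega)\sum_i\beta_ie^{-i\omega\cdot x_i}.
\]
These functions form an $n$-dimensional subspace $\mathcal G$ of $L^2(\R^d)$. Define its Gram matrix $\Gamma$ by $\beta^\top\Gamma\beta=\|g_\beta\|_2^2$. We will compare $ZZ^\top$ with $\Gamma$, which accounts for clusters of nearby inputs. Let $\mathsf T_R$ be the operator on $\mathcal G$ with quadratic form $(2\pi)^{-d}\int_{|\omega|>Rk}|\widehat g|^2$.

\begin{lemma}\label{l:gram}
(a) There are $\Lambda_i\ge1$, depending only on $X$, with $\Gamma^{-1}\preceq\operatorname{diag}(\Lambda_i)$. Their mean $\bar\Lambda$ is w.h.p.\ at most $n^\eta$ if $d\ge2$, and at most $n^{3+\eta}$ if $d=1$.

(b) For every $\delta>0$, with probability at least $1-\delta$, we have $\tr\mathsf T_R\le C_\delta nR^{-1/\iota}$ for all $R\ge1$.
\end{lemma}

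\begin{proof}
Let $\varrho\ge1$, $h_1=1/(\varrho k)$ and $r_{ij}=|x_i-x_j|$. Take a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$. The functions
\[
B_i(x)=\chi\Big(\frac{x-x_i}{h_1}\Big)\prod_{j\ne i,\ r_{ij}<h_1}\frac{(x-x_j)\cdot(x_i-x_j)}{r_{ij}^2}
\]
satisfy $B_i(x_j)=\delta_{ij}$. For $v\in\R^n$ put $B=\sum_iv_iB_i$, so that $\beta\cdot v=\sum_i\beta_iB(x_i)$. Fourier inversion and Cauchy--Schwarz give
\[
(\beta\cdot v)^2\le C\|g_\beta\|_2^2\,\|B\|_*^2,\qquad\|B\|_*^2=h^{-d}\sum_{|\mu|\le u}h^{2|\mu|}\|\partial^\mu B\|_2^2 .
\]
Let $N_i$ count the $j\ne i$ with $r_{ij}<2h_1$. The support of $B_i$ meets at most $N_i$ other supports, so $\|B\|_*^2\le\sum_i(1+N_i)v_i^2\|B_i\|_*^2$. The product rule gives $\|B_i\|_*^2\le C\varrho^{2u}(1+N_i)^{2u}\prod_{j\ne i,\,r_{ij}<h_1}(2h_1/r_{ij})^2$. Since $(1+N_i)^{2u+1}\le C4^{N_i}$,
\begin{equation}\label{eq:Lambda}
(\beta\cdot v)^2\le\|g_\beta\|_2^2\sum_i\Lambda_iv_i^2,\qquad
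\Lambda_i=C\varrho^{2u}\prod_{j\ne i,\ r_{ij}<2h_1}(4h_1/r_{ij})^2 .
\end{equation}
This says that $\Gamma^{-1}\preceq\operatorname{diag}(\Lambda_i)$.

For $\varrho=1$, independence gives $\E\Lambda_i^{1/4}\le C(1+C/n)^n\le C$. Hence $\sum_i\Lambda_i\le(\sum_i\Lambda_i^{1/4})^4=O_P(n^4)$, which proves (a) for $d=1$. For $d\ge2$ take $\varrho=\log n$. W.h.p.\ all $r_{ij}\ge n^{-2}$. The expectation of $\Lambda_i$ on this event is at most $C\varrho^{2u}(1+Ch_1^d\log n)^n\le C\log^{2u}n$. Markov's inequality proves (a).

For (b), use $\varrho=1$ and the event $\sum_i\Lambda_i^{1/4}\le Cn/\delta$. For any $\Lambda\ge1$, at most $C_\delta n\Lambda^{-1/4}$ indices have $\Lambda_i>\Lambda$. If $\beta$ vanishes at those indices, \eqref{eq:Lambda} gives $\sum_i|\beta_i|\le\sqrt{n\Lambda}\,\|g_\beta\|_2$. An orthonormal basis $(g_j)$ of this subspace of $\mathcal G$ therefore satisfies $\sum_j|\widehat g_j(\omega)|^2\le2n\Lambda h^d\widehat\varphi(h\omega)^2$. On the orthogonal complement use $\mathsf T_R\preceq I$. We obtain
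\[
\tr\mathsf T_R\le Cn\Lambda R^{-(2u-d)}+C_\delta n\Lambda^{-1/4}.
\]
Take $\Lambda=R^{4(2u-d)/5}$.
\end{proof}

The next lemma is the uncertainty principle. On the torus $\R^d/\mathbb Z^d$, let $E$ be the union of the cubes $x_i+[-h/2,h/2]^d$. For finite $F\subset\mathbb Z^d$, let $P_F$ project onto the span of the $e^{2\pi il\cdot x}$ with $l\in F$.

\begin{lemma}\label{l:unc}
W.h.p., every positive semidefinite operator $S$ of finite rank with range in $L^2(E)$ satisfies
\[
\tr(P_FS)\le nh^d\big(2\tr S+b_F\|S\|\big),
\]
where one may take
\begin{itemize}
\item[(i)] $b_F=0$ if $|F|\le n/\log^5n$ and $F\subset\{|l|\le n^2\}$;
\item[(ii)] $b_F=Cnf^{4/3}$ if $\log^{-5}n\le f\le1$, $|F|\le fn$ and $F\subset\{|l|\le k/f\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A_F$ be the matrix of the form $c\mapsto\frac1n\sum_i|\sum_{l\in F}c_le^{2\pi il\cdot x_i}|^2$. Integrating over the cubes shows that $P_F1_EP_F$ is at most $nh^d$ times an average of unitary conjugates of $A_F$. The operator $1_EP_F1_E$ has the same nonzero eigenvalues, and $\tr(P_FS)=\tr(1_EP_F1_ES)$. So the inequality holds with $b_F=\tr(A_F-2I)_+$.

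For (i) we use \cite[Theorem 12.31]{FR13}. For $N$ orthonormal functions bounded by one and $n\ge Cs\log^4N$ independent samples, it states that all empirical Gram matrices of $s$ functions are within $1/2$ of $I$, with probability at least $1-N^{-\log^3N}$. Here $\log N\asymp\log n$.

For (ii), let $|F|\le m$ and write $\|\cdot\|_1$ for the trace norm. The squared Frobenius norm of $A_F-I$ has mean at most $m^2/n$, so $\E\|A_F-I\|_1\le m^{3/2}/\sqrt n$. Changing one input changes $\|A_F-I\|_1$ by at most $2m/n$. By McDiarmid's inequality,
\[
\|A_F-I\|_1\le(1+C')\,m^{3/2}n^{-1/2}\sqrt{\log(en/m)}
\]
except with probability $\exp(-C'^2m\log(en/m)/2)$. The ball of radius $2kn/m$ contains at most $(Cn/m)^{(d+1)m}$ such sets $F$. Take $C'$ large, and use a union bound over these sets and over $n/\log^5n\le m\le n$. The choice $m=\lceil fn\rceil$ gives (ii).
\end{proof}

\begin{proposition}\label{p:barrier}
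If $M=\lceil(1+\varepsilon)M_*\rceil$, then w.h.p.\ $ZZ^\top\succeq n^{1-2\eta}\,\Gamma$.
\end{proposition}

\begin{proof}
Fix $\delta>0$ and work on the events of Lemmas \ref{l:gram}(b) and \ref{l:unc}. We will choose a small constant $\tau_0\in(0,1)$ and then a large constant $T\ge1$. The constants in Steps 2 and 3 may depend on $\delta$, but not on $\tau_0$ or $T$.

\emph{Step 1: the first $\lfloor M_*\rfloor$ features.} Let $Z_0$ be their feature matrix, and let $G_0$ be the operator on $\mathcal G$ with quadratic form $g_\beta\mapsto|Z_0^\top\beta|^2/n$. We have $\cN(\lfloor M_*\rfloor)\ge n-1$. By Lemma \ref{l:lower}, with probability $1-\delta$ this form is at least $c|\beta|^2$ on a subspace of codimension $\tau_0n/4$. Since $\tr\Gamma=O(n)$, we also have $\beta^\top\Gamma\beta\le C|\beta|^2/\tau_0$ on a subspace of codimension $\tau_0n/4$. So all but $\tau_0n/2$ eigenvalues of $G_0$ exceed a positive constant. For large $T$, the pair $(G,\tau)=(G_0,\tau_0)$ therefore satisfies
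\begin{equation}\label{eq:inv}
G+(\tau/T)I\succ0,\qquad \tr Q\le Tn,\qquad\text{where }Q=(G+(\tau/T)I)^{-1}.
\end{equation}
We will add features to $G$ and decrease $\tau$ below zero while keeping \eqref{eq:inv}.

\emph{Step 2: one further feature.} By \eqref{eq:tail} and thinning, w.h.p.\ the other features include $\varepsilon_1n$ independent ones with frequency density $p_0(\omega)=cn^{-1}(1+|\omega|/k)^{-\alpha}$, for a constant $\varepsilon_1>0$. For such a feature $(\omega,b)$, define $z\in\mathcal G$ by
\[
\langle z,g\rangle=\Big(\frac2{(2\pi)^dnp_0(\omega)}\Big)^{1/2}\re\big(e^{-ib}\widehat g(\omega)\big).
\]
Functions in $\mathcal G$ are supported in a cube of side $2$, so $|\widehat g(\omega)|^2\le2^d\|g\|_2^2$. Together with the decay of $\widehat\varphi$, this gives
\begin{equation}\label{eq:z}
|z|^2\le C(1+|\omega|/k)^\alpha,\qquad\langle z,g_\beta\rangle^2\le\frac Cn\Big(\sum_i\beta_i\cos(\omega\cdot x_i+b)\Big)^2 .
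\end{equation}

Suppose \eqref{eq:inv} holds with $G\succeq0$ and $\tau\le1$. Put
\[
\rho=\frac{Q^2}{\tr Q^2},\quad\rho'=\frac Q{\tr Q},\quad s=\frac1{n\|\rho\|}\in[1/n,1],\quad R=C_4s^{-\iota},\quad f=\max\{c_4s^{3/4},\log^{-5}n\}.
\]
By Lemma \ref{l:gram}(b), we can fix $C_4\ge1$ so that $\tr(\rho\mathsf T_R)\le1/4$. The constant $c_4\le1/C_4$ is chosen below. If $\rho$ has eigenvalues $\rho_j$ and orthonormal eigenfunctions $g_j$, let $w(\omega)=\sum_j\rho_j|\widehat g_j(\omega)|^2$. Define $w'$ from $\rho'$ in the same way. Split the ball $\{|\omega|\le Rk\}$ into the set $\mathcal F$ where $w+w'>2^{d+1}/(fn)$ and its complement $\mathcal U$.

For $\theta\in[0,2\pi)^d$, let $\Pi_\theta g$ be the periodization of $e^{-i\theta\cdot x}g(x)$. It is supported in $E$ and has Fourier coefficients $\widehat g(\theta+2\pi l)$, and $\|\Pi_\theta\|^2\le2^d$ on the complexification of $\mathcal G$. Parseval's identity gives $\sum_l(w+w')(\theta+2\pi l)\le2^{d+1}$. Thus $F_\theta=\{l:\theta+2\pi l\in\mathcal F\}$ has at most $fn$ elements. They satisfy $|l|\le Rk\le n^2$, and also $|l|\le k/f$ if $f=c_4s^{3/4}$.

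Apply Lemma \ref{l:unc} to $S=\Pi_\theta\rho\Pi_\theta^*$, for which $\tr S\le2^d$ and $\|S\|\le2^d/(ns)$. For small $c_4$, in both cases of the lemma,
\[
\sum_{l\in F_\theta}w(\theta+2\pi l)\le nh^d\,2^d\,(2+Cc_4^{4/3})\le1/4 .
\]
Averaging over $\theta$ gives $(2\pi)^{-d}\int_{\mathcal F}w\le1/4$. Since $(2\pi)^{-d}\int w=1$, the variable $\xi=\langle z,\rho z\rangle1_{\mathcal U}(\omega)$ satisfies
\begin{equation}\label{eq:drift}
\E\xi=\frac1{(2\pi)^dn}\int_{\mathcal U}w\ge\frac1{2n}.
\end{equation}

For $\omega\in\mathcal U$, both $\langle z,\rho z\rangle$ and $\langle z,\rho'z\rangle$ are at most $CR^\alpha/(fn)\le n^{\eta-1}$. In particular $\langle z,Qz\rangle\le Tn^\eta$. If $\tau>0$, there is a second bound. We have $R^{2\alpha}/f\le Cs^{-4/5}$, $\tr Q^2\le Tn\|Q\|$ and $\|Q\|\le T/\tau$. By Cauchy--Schwarz and \eqref{eq:z},
\[
\langle z,Qz\rangle^2\le|z|^2\langle z,\rho z\rangle\tr Q^2\le Cs^{-4/5}\,\frac{\tr Q^2}n=C\Big(\frac{\tr Q^2}n\Big)^{1/5}\|Q\|^{8/5}\le CT^2\tau^{-9/5}.
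\]
Define $H(\tau)=\min\{n^\eta,\tau^{-9/10}\}$ for $0<\tau\le1$, and $H(\tau)=n^\eta$ for $\tau\le0$. We have shown that
\begin{equation}\label{eq:H}
2(1+2\langle z,Qz\rangle)\le C_5TH(\tau)\qquad(\omega\in\mathcal U).
\end{equation}

\emph{Step 3: moving the barrier.} We use the lower barrier update of \cite{BSS12,SV13}. Put $\Delta=\xi/(C_5TH(\tau))$. By \eqref{eq:H},
\[
0\le\Delta\le\frac{\langle z,\rho z\rangle}{2(1+2\langle z,Qz\rangle)}\le\frac1{4\|Q\|}.
\]
Hence $Q'=(Q^{-1}-\Delta I)^{-1}$ commutes with $Q$ and satisfies $Q\preceq Q'\preceq2Q$. By the Sherman--Morrison formula,
\[
\tr(Q'^{-1}+z\otimes z)^{-1}\le\tr Q+2\Delta\tr Q^2-\frac{\langle z,Q^2z\rangle}{1+2\langle z,Qz\rangle}\le\tr Q .
\]
So \eqref{eq:inv} is preserved when we replace $G$ by $G+z\otimes z$ and $\tau$ by $\tau-\xi/(C_5H(\tau))$.

The function $V(\tau)=\int_0^\tau H$ is concave, so this update lowers it by at least $\xi/C_5$. Initially $V(\tau_0)\le10\tau_0^{1/10}$. Apply the update to all $\varepsilon_1n$ features. The variables $\xi$ lie in $[0,n^{\eta-1}]$ and have conditional means at least $1/(2n)$ by \eqref{eq:drift}. Their martingale part has variance $O(n^{2\eta-1})$, so their sum is w.h.p.\ at least $\varepsilon_1/4$.

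Choose $\tau_0$ with $10\tau_0^{1/10}\le\varepsilon_1/(8C_5)$. At the end $V(\tau)\le-\varepsilon_1/(8C_5)$, which means $\tau\le-cn^{-\eta}$. By \eqref{eq:inv}, $G\succeq cn^{-\eta}T^{-1}I$. On the other hand, \eqref{eq:z} gives $\langle g_\beta,Gg_\beta\rangle\le C|Z^\top\beta|^2/n$. The assertion follows with probability at least $1-2\delta-o(1)$, and $\delta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:above}]
Split the features into blocks of size $\lceil(1+\varepsilon)M_*\rceil$. By Markov's inequality, w.h.p.\ Proposition \ref{p:barrier} holds for at least half of the blocks. Thus $ZZ^\top\succeq n^{1-3\eta}(M/M_*)\Gamma$. By Lemma \ref{l:gram}(a), for all $v\in\R^n$,
\begin{equation}\label{eq:coef}
\frac M{M_*}|Z^\dagger v|^2\le n^{3\eta-1}\sum_i\Lambda_iv_i^2 .
\end{equation}

We now pass from coefficients to functions. Let $h_2=(n^{-1}\log^2n)^{1/d}$. On a subcube of $D$ of side $h_2$, replace $\psi_j$ by its Taylor polynomial of degree $\lfloor\nu\rfloor$ if $h_2|\omega_j|\le1$, and by zero otherwise. The squared uniform error in $f_a$ is at most
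\[
C|a|^2\sum_j\min\{1,h_2|\omega_j|\}^{2\lfloor\nu\rfloor+2}.
\]
By \eqref{eq:tail} the sum has mean at most $CM(h_2\sigma)^{2\nu}$, so w.h.p.\ it is at most $n^{1+\eta/2}M/M_*$. Put $\lambda=n^\eta M/M_*$. Equivalence of norms on polynomials of fixed degree gives
\[
f_a(x)^2\le\frac{Cn}{\log^2n}\big(\|f_a\|^2+\lambda|a|^2\big)\qquad(x\in D,\ a\in\R^M).
\]
Condition on the features, and put $\Sigma=\int_D\psi\psi^\top$ and $Y_i=(\Sigma+\lambda I)^{-1/2}\psi(x_i)$. These vectors are i.i.d., with $|Y_i|^2\le B=Cn/\log^2n$ and $\|\E Y_iY_i^\top\|\le1$. For such vectors, \cite[Lemma 1]{Oliveira10} shows that $\frac1n\sum_iY_iY_i^\top$ is within $1/2$ of its mean, except with probability $4n^2e^{-cn/B}\to0$, in any dimension. Hence
\[
\|f_a\|^2\le\frac2n|Za|^2+\lambda|a|^2\qquad\text{for all }a.
\]
Together with \eqref{eq:coef}, this gives w.h.p.
\begin{equation}\label{eq:stable}
\|f_{Z^\dagger v}\|^2\le3n^{4\eta-1}\sum_i\Lambda_iv_i^2\qquad\text{for all }v\in\R^n .
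\end{equation}
Taking $v=y$ yields $\cR(\fM)\le Cn^{4\eta}\bar\Lambda$.

It remains to compare $\fM$ with $\fK$. Put $a'=Z^\top\mathbf K^{-1}y/M$. Given the data, $f_{a'}(x)$ is an average of $M$ independent terms with mean $\fK(x)$ and second moment at most $2y^\top\mathbf K^{-1}y$. Comparing spectral densities by \eqref{eq:tail} gives $\mathbf K\succeq c(n/M_*)\Gamma$, so $\E_\zeta\,y^\top\mathbf K^{-1}y\le CM_*\bar\Lambda$. Consequently, for every $x$, including the inputs,
\[
\E\big[(f_{a'}(x)-\fK(x))^2\,\big|\,X\big]\le C\bar\Lambda M_*/M .
\]
Since $a'$ lies in the range of $Z^\top$, we have $\fM-f_{a'}=f_{Z^\dagger v}$ with $v_i=\fK(x_i)-f_{a'}(x_i)$. By \eqref{eq:stable} and Markov's inequality conditional on $X$, w.h.p.
\[
\E_\zeta\|\fM-\fK\|^2\le n^{5\eta}\bar\Lambda^2M_*/M .
\]
Both assertions now follow from Lemma \ref{l:gram}(a), since $\eta$ can be taken arbitrarily small.
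\end{proof}

\end{document}
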